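# Gradient-Mass Sampling and Accelerated Sign-Based Optimization: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leplat, Mayorga, Hildebrand, and Gasnikov proved that scaled Sign Gradient Descent (SignGD) and its face-aware and inertial variants halve the optimality gap in $O(L/\mu)$ iterations. Here $L$ is an $\ell_\infty$-smoothness constant and $\mu$ is the Euclidean strong convexity constant. They left acceleration open. We first show that their inertial method can need $\Omega(L/\mu)$ iterations for every momentum parameter. We then give a randomized method that halves the expected gap in $O(\sqrt{L/\mu})$ iterations. It uses the same two kinds of information: scaled gradient signs and comparisons of function values. In dimension $d$, it can be run with $O(\sqrt{(L/\mu)\log d})$ queries in total per halving. It also keeps the earlier Polyak–Łojasiewicz guarantee on every run. For convex objectives with quadratic growth in the $\ell_p$ norm, $p\ge2$, the method lowers the exponent of the condition number from $1$ to $p/(p+2)$. This exponent is optimal even among randomized methods with access to full gradients. A deterministic variant attains the exponent $p/(p+1)$.

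**Keywords:** Sign gradient descent · acceleration · comparison oracle · quadratic growth · oracle complexity

## 1 Introduction

Scaled SignGD reduces each gradient to its sign pattern and one scalar. It repeats the map

$$
T(x):=x-\eta(x)\operatorname{sign}(\nabla f(x)),\qquad \eta(x):=\frac{\|\nabla f(x)\|_1}{L}, \tag{1}
$$

where $L$ is a smoothness constant in the $\ell_\infty$ norm.

Leplat et al. [1] analyze this iteration and several refinements. Under the Polyak–Łojasiewicz (PL) inequality

$$
\|\nabla f(x)\|_1^2\ge2\mu_{\rm PL}\,(f(x)-f^\star), \tag{2}
$$

their safeguarded face-aware method has a guaranteed contraction factor that is at best $1-\mu_{\rm PL}/L$. For $\mu$-strongly convex objectives with separable smoothness constants $L_i$, their basic and inertial methods have the factor $1-\mu/L$ with $L=\sum_iL_i$. These complexity bounds are all linear in the condition number, and an accelerated bound is posed as an open question in [1, Section 6].

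The obstacle is that an accelerated method accumulates gradients, and a sum of sign vectors need not resemble the corresponding sum of gradients. We therefore use the sign vector for descent and build the momentum from a different vector. Once the signs of $g=\nabla f(x)$ are known, the partial sums of $|g_1|,\dots,|g_d|$ are directional derivatives. A bisection with $\lceil\log_2d\rceil$ function comparisons can then draw coordinate $i$ with probability close to $|g_i|/\|g\|_1$. The resulting gradient estimate has second moment at most $\|g\|_1^2$, and this is the quantity that the decrease of a sign step controls.

Our results are the following.

- **A limitation of inertia.** On a two-dimensional quadratic, the restarted inertial method of [1] coincides with SignGD and does not accelerate, whatever the momentum (Proposition 3.1).
- **Accelerated SignGD.** A randomized method attains the condition-number exponent $p/(p+2)$ under $\ell_p$ quadratic growth. In particular, it replaces $L/\mu$ by $\sqrt{L/\mu}$ under strong convexity. It also retains the factor $1-\mu_{\rm PL}/L$ at every iteration, without convexity (Theorem 5.4).
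- **A deterministic variant.** With function values in place of comparisons, the exponent $p/(p+1)$ is attainable without randomness. This is $2/3$ under strong convexity (Theorem 6.1).
- **Optimality.** No randomized first-order method has a dimension-independent exponent smaller than $p/(p+2)$ (Theorem 7.3).

### 1.1 Notation and Assumptions

Let $d\ge2$ and $b:=\lceil\log_2d\rceil$. The objective $f:\mathbb R^d\to\mathbb R$ is continuously differentiable and has a nonempty set $X^\star$ of minimizers. Put $\Delta(x):=f(x)-f^\star$ and $\Delta_k:=\Delta(x_k)$. The sign is componentwise, with $\operatorname{sign}(0)=0$. We write $e^{(i)}$ for the basis vectors, $\mathbf 1_{[i]}:=e^{(1)}+\dots+e^{(i)}$, $\mathbf 1:=\mathbf 1_{[d]}$, and $\odot$ for the componentwise product. For $p=\infty$ we read $1/p=0$ and $p/(p+2)=1$.

A *sign query* at $x$ returns $\operatorname{sign}(\nabla f(x))$ and $\|\nabla f(x)\|_1$. A *comparison* of $x$ and $y$ reports whether $f(x)>f(y)$. The inertial method of [1] makes one query of each kind per iteration.

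**Assumption 1.1 ($\ell_\infty$-smoothness).** For all $x,y$,

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_\infty^2 .
$$

This assumption is in force throughout. Separable smoothness implies it with $L=\sum_iL_i$. Taking $y=T(x)$ gives

$$
f(T(x))\le f(x)-\frac{\|\nabla f(x)\|_1^2}{2L}. \tag{3}
$$

**Assumption 1.2 (Convexity and growth, when stated).** The function $f$ is convex, and for some $p\in[2,\infty]$ and $0<\mu_p\le L$,

$$
\Delta(x)\ge\tfrac{\mu_p}{2}\operatorname{dist}_p(x,X^\star)^2\qquad\text{for all }x .
$$

The condition number is $Q_p:=L/\mu_p$.

*Note.* Euclidean $\mu$-strong convexity gives Assumption 1.2 with $\mu_2=\mu$. The PL inequality in the dual norm of $\ell_p$ implies the growth bound with the same constant. Indeed, the norm-constrained flow of [1, Section 3.6] has speed at most one and reaches $X^\star$ by time $\sqrt{2\Delta(x)/\mu_p}$. Conversely, convexity gives $\Delta(x)\le\|\nabla f(x)\|_1\operatorname{dist}_p(x,X^\star)$, so Assumption 1.2 implies (2) with $\mu_{\rm PL}=\mu_p/4$.

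## 2 Related Work

**Sign descent.** Linear rates for scaled sign steps were proved by Karimi, Nutini, and Schmidt [2] and by Li et al. [3]. Balles, Pedregosa, and Le Roux [4] identified $\ell_\infty$-smoothness as the natural assumption. Like those of [1], these bounds are linear in the condition number. Anikin et al. [5] obtain geometric localization from signs under structural hypotheses such as generalized diagonal dominance.

**Acceleration with full gradients.** Combining a steepest-descent step with a second sequence that accumulates gradients is due to Nesterov [6]; see also the linear coupling of Allen-Zhu and Orecchia [7]. With full gradients, the bound $O(\sqrt{L/\mu})$ is classical, and the exponent $p/(p+2)$ goes back to Nemirovskii and Nesterov [8]. Bai and Bullins [9] gain a further factor when gradients are dense. Their momentum sequence also uses the whole gradient. Accelerated methods with compression [10,11] likewise need gradient magnitudes, to form unbiased messages or to maintain error feedback.

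**Greedy steps with random momentum.** The closest methods are accelerated matching pursuit by Locatello et al. [12] and semi-greedy coordinate descent by Lu, Freund, and Mirrokni [13]. We take from them the idea of pairing a greedy descent step with a random momentum update. They draw the momentum direction from a fixed distribution. For uniform coordinates or uniform sign vectors, the gradient estimate has second moment $d\|g\|_2^2$, which can equal $d\|g\|_1^2$. Combined with (3), this leads to a bound of order $\sqrt{dL/\mu}$. Sampling in proportion to magnitudes avoids the factor $d$ and is standard when the vector is known [14]. Here it has to be done without observing the magnitudes.

**Comparison oracles.** Zhang and Li [15] and Richtárik and Mahran [16] recover the whole gradient direction by bisection on comparisons, using at least $d$ comparisons per gradient. We use the same finite-difference test, but bisect over coordinate indices.

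**Lower bounds.** Guzmán and Nemirovski [17] used locally smoothed maxima to prove that $p/(p+2)$ is the optimal exponent on $\ell_p$ balls. Diakonikolas and Guzmán [18] treated randomized methods. Loginov et al. [19] use smoothed coordinate maxima with independent exponential shifts. Section 7 adapts this type of construction to global growth and strong convexity.

**Positioning.** To our knowledge, the optimal full-gradient exponents have not previously been attained from sign queries and comparisons without a polynomial loss in the dimension. Table 1 lists the bounds.

*Table 1. Order of the total number of queries for a constant-factor reduction of the gap.*

| Method | Assumption 1.2 | $\mu$-strongly convex |
|---|---|---|
| Scaled and face-aware SignGD [1–4] | $Q_p$ | $L/\mu$ |
| Theorem 6.1 (deterministic) | $Q_p^{p/(p+1)}\log d$ | $(L/\mu)^{2/3}\log d$ |
| Theorem 5.4 (randomized) | $Q_p^{p/(p+2)}(\log d)^{2/(p+2)}+\log d$ | $\sqrt{(L/\mu)\log d}$ |
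| Theorem 7.3 (lower bound) | $(Q_p/\log Q_p)^{p/(p+2)}$ | $\sqrt{(L/\mu)/\log(L/\mu)}$ |

## 3 A Limitation of Inertial SignGD with Restart

The inertial method of [1] starts from $x_0=x_1$ and forms $v_k=x_k+\beta(x_k-x_{k-1})$. It resets $v_k$ to $x_k$ if $f(v_k)>f(x_k)$, and then sets $x_{k+1}=T(v_k)$.

**Proposition 3.1 (Every extrapolation can be rejected).** *Let $\lambda>\mu>0$, $f(x)=\frac12x^\top\operatorname{Diag}(\mu,\lambda)\,x$, and $L=\mu+\lambda$. Start from $x_0=x_1=(\lambda,\mu)$. For every choice of $\beta$, even one that varies with $k$,*

$$
\Delta_k=(1-2\mu/L)^{2(k-1)}\Delta_1\qquad(k\ge1).
$$

*Proof.* Let $x=t(\lambda,\sigma\mu)$ with $t>0$ and $\sigma=\pm1$. Then $\nabla f(x)=t\lambda\mu(1,\sigma)$ and $\eta(x)=2t\lambda\mu/L$. Hence

$$
T(x)=(1-2\mu/L)\,t\,(\lambda,-\sigma\mu).
$$

The gradient at $T(x)$ is parallel to $(1,-\sigma)$, so it is orthogonal to $T(x)-x$. By strict convexity, $f(T(x)+\beta(T(x)-x))>f(T(x))$ for every $\beta\ne0$. Induction gives $v_k=x_k$ for all $k$, and the formula follows. ∎

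This objective is $\mu$-strongly convex and separably smooth with $\sum_iL_i=L$. It satisfies Assumption 1.2 with $\mu_p=\mu$ for every $p\ge2$. An accelerated bound therefore requires a change in the method.

## 4 Locating Gradient Mass by Comparisons

Regard $|g_i|/\|g\|_1$ as a probability distribution on the coordinates. The following routine finds an approximate $l/m$-quantile of this distribution.

> **Algorithm 1.** $\operatorname{Probe}(v,l,m)$
>
> **Input:** a point $v$; integers $0\le l<m$; the results $s=\operatorname{sign}(\nabla f(v))$ and $\eta=\eta(v)$ of a sign query.
>
> 1. If $\eta=0$, return $0$. Otherwise set $i_-\leftarrow0$ and $i_+\leftarrow d$.
> 2. While $i_+-i_->1$:
>    - set $i\leftarrow\lfloor(i_-+i_+)/2\rfloor$ and $u\leftarrow s\odot(\mathbf 1_{[i]}-\frac lm\mathbf 1)$;
>    - if $f(v+\frac{2\eta}{m}u)>f(v)$, set $i_+\leftarrow i$; otherwise set $i_-\leftarrow i$.
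> 3. Return $s_Ie^{(I)}$, where $I=i_+$.

A call makes at most $b$ comparisons and returns a vector of Euclidean norm at most one. Its average over $l$ is

$$
\hat q_m(v):=\frac1m\sum_{l=0}^{m-1}\operatorname{Probe}(v,l,m).
$$

**Lemma 4.1 (Dimension-free accuracy of the probe).** *Let $f$ be convex, $g=\nabla f(v)$, and $G=\|g\|_1$. Then*

$$
\|G\,\hat q_m(v)-g\|_2\le\frac{2G}{\sqrt m}.
$$

*Proof.* We may assume $G>0$. Put $F_i:=\sum_{j\le i}|g_j|/G$ and $\delta:=2\eta/m$, so that $L\delta^2/2=\delta G/m$. The direction tested at index $i$ satisfies $\|u\|_\infty\le1$ and $\langle g,u\rangle=G(F_i-l/m)$. Convexity and smoothness give

$$
\delta G\Big(F_i-\frac lm\Big)\le f(v+\delta u)-f(v)\le\delta G\Big(F_i-\frac lm+\frac1m\Big).
$$

The inequalities $mF_{i_-}\le l<mF_{i_+}+1$ hold initially, and this estimate shows that each test preserves them. The returned index therefore satisfies

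$$
mF_{I-1}\le l<mF_I+1 .
$$

Let $\hat F_i$ be the fraction of values of $l$ for which $I\le i$. If $l<mF_i$, then $I\le i$. If $I\le i$, then $l<mF_i+1$. Counting these values of $l$ gives

$$
0\le\hat F_i-F_i\le2/m\qquad(0\le i\le d).
$$

The differences $\epsilon_i:=(\hat F_i-\hat F_{i-1})-(F_i-F_{i-1})$ thus satisfy $|\epsilon_i|\le2/m$. They also satisfy $\sum_i|\epsilon_i|\le2$, since $\epsilon$ is a difference of probability vectors. Hence $\sum_i\epsilon_i^2\le4/m$. The $i$th coordinate of $\hat q_m(v)-g/G$ is $s_i\epsilon_i$, which proves the claim. ∎

## 5 Accelerated Sign Gradient Descent

The method maintains an iterate $x$ and an anchor $z$. It takes sign steps from points between the two, and occasionally moves one coordinate of the anchor.

> **Algorithm 2.** Accelerated SignGD (one stage)
>
> **Input:** $x_0$; a block length $n$ and a number of blocks $N$, with $K:=nN\ge3$.
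>
> 1. Set $\theta\leftarrow3/K$, $m\leftarrow32N$, and $z_0\leftarrow x_0$.
> 2. For $j=0,\dots,N-1$, with $B_j:=\{jn,\dots,(j+1)n-1\}$:
>    - **Sign steps.** For $k\in B_j$ in order, set $v_k\leftarrow(1-\theta)x_k+\theta z_j$. If $f(T(v_k))>f(T(x_k))$, set $x_{k+1}\leftarrow T(x_k)$; otherwise set $x_{k+1}\leftarrow T(v_k)$.
>    - **Anchor step.** Draw $t\in B_j$ and $l\in\{0,\dots,m-1\}$ independently and uniformly. Set $z_{j+1}\leftarrow z_j-\frac{\eta(v_t)}{2\theta}\operatorname{Probe}(v_t,l,m)$.
> 3. Return $x_K$.

A stage uses $2K$ sign queries and at most $K+Nb$ comparisons. By (3), $f(x_k)$ is nonincreasing.

### 5.1 Coupling and Splitting

The first lemma is the usual coupling inequality [6,7], written for the sign step.

**Lemma 5.1 (Coupling).** *Let $f$ be convex, $x^\star\in X^\star$, $\theta\in[0,1]$, $v=(1-\theta)x+\theta z$, and $g=\nabla f(v)$. Then*

$$
\Delta(T(v))\le(1-\theta)\Delta(x)+\theta\langle g,z-x^\star\rangle-\frac{\|g\|_1^2}{2L}.
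$$

*Proof.* Put $y=(1-\theta)x+\theta x^\star$. Convexity gives $\Delta(y)\le(1-\theta)\Delta(x)$ and $f(v)\le f(y)+\langle g,v-y\rangle$. Now use $v-y=\theta(z-x^\star)$ and (3). ∎

The anchor only needs to approach $x^\star$ up to a small $\ell_\infty$ error, because the sign steps absorb such an error. A standard thresholding argument supplies a suitable target $w$.

**Lemma 5.2 (Splitting).** *Let $p\in[2,\infty]$, $R>0$, $\|x_0-x^\star\|_p\le R$, and $\rho:=RN^{-1/p}$. There is a point $w$ with*

$$
\|w-x^\star\|_\infty\le\rho,\qquad\|x_0-w\|_2^2\le N\rho^2 .
$$

*Proof.* For $p=\infty$, take $w=x_0$. Otherwise set $w_i=x_i^\star$ when $|x_{0,i}-x_i^\star|>\rho$, and $w_i=x_{0,i}$ for the other coordinates. The first bound is immediate, and $\|x_0-w\|_2^2\le\rho^{2-p}R^p=N\rho^2$. ∎

### 5.2 The Decrease over One Stage

**Proposition 5.3 (Stage estimate).** *Let $f$ be convex. For every $p\in[2,\infty]$, the output of Algorithm 2 satisfies*

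$$
\mathbb E\,\Delta_K\le\frac{\Delta_0}{3}+\frac{9L\operatorname{dist}_p(x_0,X^\star)^2}{nN^{1+2/p}}. \tag{4}
$$

*Proof.* Choose $x^\star\in X^\star$ attaining $R:=\operatorname{dist}_p(x_0,X^\star)$. If $R=0$, the claim follows from monotonicity. Otherwise take $w$ and $\rho$ from Lemma 5.2, and define

$$
W:=n\theta^2L=\frac{9L}{nN^2},\qquad r_j:=\|z_j-w\|_2,\qquad\Psi_j:=\Delta_{jn}+\theta\sum_{k<jn}\Delta_k+Wr_j^2 .
$$

Let $\mathbb E_j$ denote expectation conditional on the draws made before block $j$. These draws determine $z_j$ and all the points $v_k,x_{k+1}$ with $k\in B_j$. Write

$$
g_k=\nabla f(v_k),\qquad G_k=\|g_k\|_1,\qquad \hat g_k=G_k\hat q_m(v_k).
$$

Expanding the square in the anchor step and averaging over $t$ and $l$ gives

$$
W\,\mathbb E_jr_{j+1}^2\le Wr_j^2+\sum_{k\in B_j}\Big(-\theta\langle\hat g_k,z_j-w\rangle+\frac{G_k^2}{4L}\Big). \tag{5}
$$

Since $m=32N$, Lemma 4.1 gives $\|\hat g_k-g_k\|_2\le G_k/\sqrt{8N}$. Together with $\|w-x^\star\|_\infty\le\rho$, this yields

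$$
\langle g_k,z_j-x^\star\rangle\le\langle\hat g_k,z_j-w\rangle+\frac{G_kr_j}{\sqrt{8N}}+G_k\rho .
$$

Insert this bound in Lemma 5.1 and use $\Delta_{k+1}\le\Delta(T(v_k))$. Apply the inequality $G_ka\le G_k^2/(8L)+2La^2$ with $a=\theta r_j/\sqrt{8N}$ and with $a=\theta\rho$. The result is

$$
\Delta_{k+1}-\Delta_k+\theta\Delta_k\le\theta\langle\hat g_k,z_j-w\rangle-\frac{G_k^2}{4L}+L\theta^2\Big(\frac{r_j^2}{4N}+2\rho^2\Big). \tag{6}
$$

Sum (6) over $k\in B_j$ and add (5). All gradient terms cancel, leaving

$$
\mathbb E_j\Psi_{j+1}\le\Psi_j+\frac{Wr_j^2}{4N}+2W\rho^2\le\Big(1+\frac1{4N}\Big)\Psi_j+2W\rho^2 .
$$

We have $(1+\frac1{4N})^N\le e^{1/4}<\frac43$ and $\Psi_0\le\Delta_0+WN\rho^2$. Therefore

$$
\mathbb E\Psi_N\le\tfrac43\big(\Delta_0+3WN\rho^2\big).
$$

Monotonicity gives $\Psi_N\ge(1+K\theta)\Delta_K=4\Delta_K$. Hence $\mathbb E\Delta_K\le\Delta_0/3+WN\rho^2$, which is (4). ∎

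### 5.3 Accelerated Linear Convergence

We now run successive stages, starting each one at the output of the previous one. Let $x^{(S)}$ be the output of stage $S$.

**Theorem 5.4 (Global rate of accelerated SignGD).**

*(i) If (2) holds, then every iteration of every run satisfies*

$$
\Delta_{k+1}\le(1-\mu_{\rm PL}/L)\,\Delta_k .
$$

*This part does not require convexity.*

*(ii) Under Assumption 1.2, let $n\ge1$ and $N=\lceil(108Q_p/n)^{p/(p+2)}\rceil$. Then*

$$
\mathbb E\,\Delta(x^{(S)})\le2^{-S}\Delta_0 . \tag{7}
$$

*In particular, for $\varepsilon,\alpha\in(0,1)$, the gap is at most $\varepsilon\Delta_0$ with probability at least $1-\alpha$ after $\lceil\log_2(1/(\varepsilon\alpha))\rceil$ stages.*

- *For $n=1$, a stage has $\lceil(108Q_p)^{p/(p+2)}\rceil$ iterations. Each uses two sign queries and at most $b+1$ comparisons.*
- *For $n=b$, a stage has $K\le b+b^{2/(p+2)}(108Q_p)^{p/(p+2)}$ iterations. It uses $2K$ sign queries and at most $2K$ comparisons.*

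*Proof.* Part (i) follows from $f(x_{k+1})\le f(T(x_k))$, (3), and (2).

In part (ii), the choice of $N$ gives $nN^{1+2/p}\ge108Q_p$. In particular $K^2\ge108$, so $K\ge3$. The growth bound and (4) show that one stage multiplies the expected gap by at most

$$
\frac13+\frac{18Q_p}{nN^{1+2/p}}\le\frac12 .
$$

Conditioning on the start of each stage proves (7), and Markov's inequality gives the probability bound. The query counts follow from $K=nN$. ∎

**Corollary 5.5 (Strongly convex case).** *If $f$ is $\mu$-strongly convex in the Euclidean norm, the choice $n=1$ reaches expected gap $\varepsilon\Delta_0$ within*

$$
\big\lceil11\sqrt{L/\mu}\,\big\rceil\,\big\lceil\log_2(1/\varepsilon)\big\rceil
$$

*iterations. The choice $n=b$ uses $O\big(\sqrt{(L/\mu)\log d}\,\lceil\log_2(1/\varepsilon)\rceil\big)$ sign queries and comparisons in total.*

*Proof.* Apply Theorem 5.4 with $p=2$. Comparing the upper and lower quadratic bounds along $\mathbf 1$ gives $L/\mu\ge d\ge b$, which absorbs the additive term $b$. ∎

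**Discussion.** Under separable smoothness, Corollary 5.5 replaces the complexity $\sum_iL_i/\mu$ of [1] by its square root. If every $L_i$ equals $\kappa\mu$, the number of queries per halving drops from order $d\kappa$ to order $\sqrt{d\kappa\log d}$. Momentum drawn from a fixed uniform distribution gives order $d\sqrt\kappa$.

For a particular objective, $\mu_{\rm PL}$ may be much larger than $\mu$. Parts (i) and (ii) concern the same run, so the better bound always applies. For example, convexity and (2) give $\mu_2\ge\mu_{\rm PL}/d$, and hence $O(\min\{L/\mu_{\rm PL},\sqrt{dL/\mu_{\rm PL}}\})$ iterations per halving.

**Remark 5.6 (Unknown growth).** The grid-restart idea of Roulet and d'Aspremont [20] removes the need to know $p$ and $\mu_p$. Take $n=1$. In round $r=2,3,\dots$, run $2^{r-i}$ stages with $N=2^i$ for each $i=2,\dots,r$. A round costs at most $r2^r$ iterations. No stage increases $f$, and each stage with $N\ge(108Q_p)^{p/(p+2)}$ halves the expected gap. Thus $S$ halvings cost $O(M\log(2M))$ iterations, where $M=SQ_p^{p/(p+2)}$. This holds simultaneously for all $p$.

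**Remark 5.7 (A version without function values).** The safeguard in [1, Section 4.7] evaluates one weighted mass $A(\omega,g)=\sum_i\omega_i|g_i|$ per iteration. That information also suffices for (7). In Algorithm 1, use the test $A(\mathbf 1_{[i]},g)>(l/m)\|g\|_1$, which preserves the invariant in Lemma 4.1. In Algorithm 2, always take $x_{k+1}=T(v_k)$ and return $\frac14(x_K+\theta\sum_{k<K}x_k)$. By convexity, the gap at this point is at most $\Psi_N/4$, so the proof of (7) is unchanged. With $n=b$, this version uses one sign query and, on average, at most one weighted mass per iteration.

## 6 A Deterministic Variant

Randomness can be removed by computing $\hat q_m$ in full. This costs up to $mb$ comparisons, so we do it only when a sign step fails to make enough progress. The division into descent and null steps comes from bundle methods, and the null steps are counted by the classical perceptron argument.

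> **Algorithm 3.** Deterministic accelerated SignGD (one stage)
>
> **Input:** $x_0$; $p<\infty$ and $\mu_p$; a positive bound $D\ge\Delta(x_0)$.
>
> 1. Set $N\leftarrow\lceil Q_p^{p/(2p+2)}\rceil$, $\theta\leftarrow N^{2/p}/(16Q_p)$, $\rho\leftarrow\sqrt{2D/\mu_p}\,N^{-1/p}$, and $x\leftarrow z\leftarrow x_0$.
> 2. Repeat until there have been $\lceil2/\theta\rceil$ descent steps or $4N+1$ null steps:
>    - set $v\leftarrow(1-\theta)x+\theta z$;
>    - **descent step:** if $f(T(v))\le f(x)-\theta D/4$, set $x\leftarrow T(v)$;
>    - **null step:** otherwise set $z\leftarrow z-\frac\rho2\,\hat q_{16N}(v)$.
> 3. Return $x$.

**Theorem 6.1 (Deterministic rate).** *Under Assumption 1.2 with $p<\infty$, Algorithm 3 returns a point with $\Delta(x)\le D/2$. It uses $O(Q_p^{p/(p+1)})$ sign queries and $O(Q_p^{p/(p+1)}\log d)$ function values, with absolute constants.*

*Proof.* Since $N^{2/p}\le2Q_p^{1/(p+1)}$, we have $\theta\le1$. The parameters also satisfy $D=8L\theta\rho^2$. Choose $x^\star\in X^\star$ with $\|x_0-x^\star\|_p\le R:=\sqrt{2D/\mu_p}$, and take $w$ from Lemma 5.2.

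Suppose that the output has gap larger than $D/2$. Then $\Delta(x)>D/2$ throughout. There are therefore fewer than $2/\theta$ descent steps, so there are $4N+1$ null steps.

At a null step, put $g=\nabla f(v)$ and $G=\|g\|_1$. The failed descent test and Lemma 5.1 give

$$
\langle g,z-x^\star\rangle>\frac D4+\frac{G^2}{2L\theta}=2L\theta\rho^2+\frac{G^2}{2L\theta}\ge2\rho G .
$$

Thus $G>0$ and $\langle g/G,z-w\rangle\ge\rho$. If $\|z-w\|_2^2\le N\rho^2$, Lemma 4.1 yields $\langle\hat q_{16N}(v),z-w\rangle\ge\rho/2$. Since $\|\hat q_{16N}(v)\|_2\le1$, the new anchor $z^+$ satisfies

$$
\|z^+-w\|_2^2\le\|z-w\|_2^2-\rho^2/4 .
$$

The condition $\|z-w\|_2^2\le N\rho^2$ holds initially and is therefore preserved. After $4N+1$ null steps the squared distance would be negative, a contradiction.

There are at most $32Q_pN^{-2/p}+4N+2=O(Q_p^{p/(p+1)})$ steps, each with one sign query and one new function value. The null steps use $O(N^2b)=O(Q_p^{p/(p+1)}\log d)$ further values. ∎

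If $x_0$ is not optimal, the computable choice $D=2\|\nabla f(x_0)\|_1^2/\mu_p$ lies in $[\Delta_0,4Q_p\Delta_0]$, by the note in Section 1.1 and (3). Halving $D$ after each stage then gives a gap of at most $\varepsilon\Delta_0$ in $\lceil\log_2(4Q_p/\varepsilon)\rceil$ stages.

## 7 Optimality of the Accelerated Rate

In this section an algorithm may be randomized and may evaluate $(f,\nabla f)$ anywhere in $\mathbb R^d$. One such evaluation simulates a sign query, and two simulate a comparison. We take $d\ge512$ and write $\bar x:=\frac1d\sum_ix_i$.

### 7.1 A Smoothed Maximum with Random Shifts

**Lemma 7.1 (Local smoothing).** *There is a differentiable convex function $h:\mathbb R^d\to\mathbb R$ with the following properties.*

*(a) $\max_iu_i-1/d\le h(u)\le\max_iu_i$.*

*(b) In the $\ell_\infty$ norm, $h$ is $1$-Lipschitz and $(e\,d\ln d)$-smooth.*

*(c) The pair $(h(u),\nabla h(u))$ is determined by the set $\{i:u_i>\max_ju_j-1/d\}$ and the entries of $u$ on this set.*

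*Proof.* See Appendix A. ∎

For $c\in\mathbb R_+^d$, define

$$
H_c(x):=h(x-c)-\bar x .
$$

Call $c$ *regular* if $\bar c\le2$ and at least $d/4$ of its entries are at least $1$.

**Lemma 7.2 (Few queries make little progress).** *Consider a randomized algorithm that makes $J\le d/512$ evaluations of $(H_c,\nabla H_c)$ and outputs $\hat x$. There is a regular $c$ for which $H_c(\hat x)\ge-1/16$ with probability at least $2/3$.*

*Proof.* To each pair $(i,j)$ with $1\le i\le d$ and integer $j\ge0$, attach an independent coin that shows heads with probability $1/d$. Set

$$
c_i:=\tfrac1d\min\{j:(i,j)\text{ shows heads}\}.
$$

Each $c_i$ has mean and variance at most $1$, and $\Pr(c_i\ge1)=(1-1/d)^d\ge1/3$. By Chebyshev's inequality, $c$ fails to be regular with probability at most $1/d+36/d\le1/12$.

Fix the algorithm's random seed. For a query $x$, give coin $(i,j)$ the height $x_i-j/d$. The greatest height of a head is $M(x):=\max_i(x_i-c_i)$. Reveal previously unseen coins in decreasing order of height, with a fixed rule for ties, until a new head appears. Then reveal the next $d$ unseen coins.

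The new head has some height $y\le M(x)$, and at most $d$ coins have height in $(y-1/d,y]$. Hence every coin of height greater than $M(x)-1/d$ has now been revealed. By Lemma 7.1(c), the revealed coins determine $H_c(x)$ and $\nabla H_c(x)$.

The choice of the next coin thus depends only on coins already seen. Unseen coins remain independent with their original distribution, and each query reveals $2d$ coins in expectation. Treat $\hat x$ as one more query, and let $Z$ be the total number of revealed coins. Then

$$
\mathbb EZ=2d(J+1)\le d^2/128,
$$

so $Z\le d^2/32$ with probability at least $3/4$.

For each $i$, at least $d(\hat x_i-M(\hat x))$ coins $(i,j)$ have height above $M(\hat x)$ at the last query. All of them have been revealed. Summing over $i$ gives $Z\ge d\sum_i(\hat x_i-M(\hat x))$. With Lemma 7.1(a), we obtain

$$
H_c(\hat x)\ge M(\hat x)-\frac1d-\frac1d\sum_i\hat x_i\ge-\frac Z{d^2}-\frac1d .
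$$

Consequently, with probability at least $3/4-1/12=2/3$ over the coins and the seed, $c$ is regular and $H_c(\hat x)\ge-1/16$. Averaging over $c$ proves the lemma. ∎

### 7.2 The Lower Bound

**Theorem 7.3 (Optimality of the exponent).** *There are absolute constants $c_0,Q_0>0$ with the following property. For each $p\in[2,\infty]$ and $Q\ge Q_0$ there is a dimension $d\le Q$ in which every randomized algorithm making at most*

$$
c_0\,(Q/\ln Q)^{p/(p+2)}
$$

*evaluations of $(f,\nabla f)$ has an output $\hat x$ with*

$$
\Pr\big(\Delta(\hat x)>\Delta(0)/50\big)\ge2/3
$$

*for some $f$ satisfying Assumptions 1.1 and 1.2 with $Q_p\le Q$. For $p=2$, the function can be chosen $\mu$-strongly convex with $L/\mu\le Q$.*

*Proof.* Let $d:=\lfloor(Q/(1875\ln Q))^{p/(p+2)}\rfloor$. Choose $Q_0$ and $c_0$ so that $d\ge512$ and the algorithm makes at most $d/512$ evaluations.

We use two families of objectives. In each, $(f,\nabla f)$ is computed from $x$ and $(H_c,\nabla H_c)$ by a rule independent of $c$, so Lemma 7.2 applies. Fix the regular $c$ that it provides, and write $H=H_c$.

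Let $x^\circ\in\{0,1\}^d$ indicate the entries with $c_i\ge1$. Then $x^\circ\le c$. Lemma 7.1(a) gives

$$
H(0)\le0,\qquad H(x^\circ)\le-\overline{x^\circ}\le-\tfrac14,\qquad H(x)\ge-\bar c-\tfrac1d\ge-3\quad\text{for all }x.
$$

The function $H$ is convex, and it is $2$-Lipschitz and $(e\,d\ln d)$-smooth in $\ell_\infty$.

*Strong convexity.* Take $f(x)=H(x)+\|x\|_2^2/(2d)$. We may use $\mu=1/d$ and $L=3d\ln d$, so $L/\mu\le Q$ when $p=2$. We have $\Delta(0)\le3$ and $f^\star\le f(x^\circ)\le-\overline{x^\circ}/2\le-1/8$. On the event $H(\hat x)\ge-1/16$, it follows that $\Delta(\hat x)\ge1/16>\Delta(0)/50$.

*General $p$.* Let $\phi(t):=\int_0^t\min\{s_+,1\}\,ds$, where $s_+=\max\{s,0\}$, and take

$$
f(x)=\phi\big(H(x)+\tfrac18\big)+\tfrac12\operatorname{dist}_2\big(x,[0,1]^d\big)^2 .
$$

This function is convex, and $f^\star=f(x^\circ)=0$. Since $0\le\phi'\le1$ and $\phi'$ is $1$-Lipschitz, the first term is $(e\,d\ln d+4)$-smooth in $\ell_\infty$. The second term is $d$-smooth. Hence $L=3d\ln d$ is again valid.

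To verify growth, fix $x$ and let $y$ be its Euclidean projection onto $[0,1]^d$. Put

$$
a_1:=\min\{1,(H(x)+\tfrac18)_+\},\qquad a_2:=\|x-y\|_\infty,\qquad t:=\min\{1,8a_1+16a_2\}.
$$

Both $a_1$ and $a_2$ are at most $\sqrt{2f(x)}$. We claim that the point $y':=(1-t)y+tx^\circ$ of the cube is a minimizer. This is clear if $t=1$. If $t<1$, then $a_1<1$ and $H(y)+\frac18\le a_1+2a_2=t/8$. Convexity then gives

$$
H(y')+\tfrac18\le(1-t)\,t/8-t/8\le0,
$$

which proves the claim. Therefore

$$
\operatorname{dist}_\infty(x,X^\star)\le a_2+t\le25\sqrt{2f(x)} .
$$

Assumption 1.2 thus holds with $\mu_p=d^{-2/p}/625$, and $Q_p=1875\,d^{1+2/p}\ln d\le Q$. Finally, $\Delta(0)\le\phi(1/8)=1/128$, whereas $H(\hat x)\ge-1/16$ implies $\Delta(\hat x)\ge\phi(1/16)=1/512>\Delta(0)/50$. ∎

**Interpretation.** The constants of the hard instances do not depend on $c$, so they may be given to the algorithm. In dimensions $d\le Q$, Algorithm 2 with $n=b$ reduces the gap by a factor of $50$, with probability at least $2/3$, using $O(Q^{p/(p+2)}(\log Q)^{2/(p+2)})$ queries. This is within a factor $O(\log Q)$ of Theorem 7.3. In this worst-case sense, full gradients offer at most a logarithmic advantage over sign queries and comparisons.

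## 8 Conclusions

The restarted inertial method of [1] does not accelerate in the worst case, but its two oracles are sufficient for acceleration. Sampling the momentum coordinate according to gradient mass reduces the condition-number exponent to $p/(p+2)$, and to $1/2$ under strong convexity. The method keeps monotonicity and the earlier PL rate.

The lower bound shows that these exponents are optimal for a constant-factor reduction on the $\ell_\infty$-smooth class. It does not cover the smaller separably smooth class. We also leave open the remaining logarithmic factor, and whether a deterministic method with the same information can improve on the exponent $p/(p+1)$.

## Appendix A Proof of Lemma 7.1

Let $\Sigma$ be the probability simplex and $r:=1+1/\ln d\in(1,2)$. Define

$$
\psi(q):=\frac1{rd}\sum_iq_i^r,\qquad h(u):=\max_{q\in\Sigma}\{\langle q,u\rangle-\psi(q)\}.
$$

Since $0\le\psi\le1/d$ on $\Sigma$, property (a) holds. As a maximum of affine functions with slopes in $\Sigma$, the function $h$ is convex and $1$-Lipschitz in $\ell_\infty$.

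For $q\in\Sigma$ with positive entries, concavity gives $\sum_iq_i^{2-r}\le d^{r-1}=e$. By the Cauchy–Schwarz inequality,

$$
y^\top\nabla^2\psi(q)\,y=\frac{r-1}{d}\sum_iq_i^{r-2}y_i^2\ge\frac{\|y\|_1^2}{e\,d\ln d}.
$$

By continuity, $\psi$ is $\sigma$-strongly convex on $\Sigma$ in $\ell_1$, with $\sigma=1/(e\,d\ln d)$. For such a regularizer, Nesterov's smoothing theorem [6, Theorem 1] states that $h$ is differentiable, that $\nabla h(u)$ is the unique maximizer $q(u)$, and that $\|\nabla h(u)-\nabla h(u')\|_1\le\sigma^{-1}\|u-u'\|_\infty$. This proves (b).

Let $j$ maximize $u_j$, and suppose that $u_i\le u_j-1/d$ and $q_i(u)>0$. Moving mass from $i$ to $j$ changes the maximized expression at the rate

$$
u_j-u_i-\tfrac1d\big(q_j^{r-1}-q_i^{r-1}\big)\ge\tfrac1d\,q_i^{r-1}>0,
$$

contradicting optimality. Thus $q(u)$ is supported on the set in (c). Restricting the maximization to that face of $\Sigma$ changes neither its value nor its maximizer, which proves (c). ∎
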